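# Bootstrap Estimation of the Overall Risk of the Context Algorithm, and the Critical Cut-off

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bühlmann (2000) proved that a model-based bootstrap consistently estimates the risk of a variable length Markov chain fitted on a fixed tree. He left open the case where the tree is selected by the context algorithm, which we treat here. For a chain with positive transition probabilities and a finite complete context tree, the bootstrap estimates the excess quadratic or logarithmic risk with relative error $O_P(n^{-1/2+\varepsilon})$. The bound holds simultaneously for all cut-offs between zero and a constant times $n$, with no restriction on the depth of the fitted tree. The exponent $1/2$ and the constant are sharp. The cut-off tuned by the bootstrap is asymptotically optimal and recovers the true tree. Versions with an additive error cover incomplete trees and the zero-one loss. We also determine the order of the risk as a function of the cut-off, and the critical cut-off for consistency, which always lies below $\log n$.

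**Key words and phrases.** Bootstrap, context tree, final prediction error, large deviations, risk after model selection, tree pruning.

Short title: Overall risk of the context algorithm

## 1 Introduction

We study the choice of the cut-off $K$ in the context algorithm of Rissanen (1983), in the form given by Bühlmann and Wyner (1999). The algorithm fits a variable length Markov chain (VLMC) on an alphabet of $d$ letters. It starts from all words that occur at least twice and prunes leaves whose test statistic is below $K$.

Bühlmann (2000, Theorems 4.1–4.3) showed that resampling from an initial fit, with cut-off above $(2d+4)\log n$, gives consistent risk estimates for each fixed tree. He proposed choosing $K$ by applying the same bootstrap to the whole algorithm, and stated the justification of this proposal as an open question (section 4.1 of that paper). It leads to two problems.

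**Problem 1.** Does the bootstrap estimate the risk of the algorithm, selection included, well enough for its minimizer to be a good cut-off?

**Problem 2.** How does this risk depend on the cut-off, and how small may the initial cut-off be?

In Problem 1, the excess risk ranges from order $1/n$ to order $n^{-o(1)}$ as $K$ varies. A comparison of cut-offs therefore needs a uniform bound on the relative error. The bound must also cover cut-offs at which the fitted tree is large and random. Theorems 4.1 and 4.2 give such bounds, and Theorem 4.3 treats the tuned cut-off.

The closest later work concerns other selection rules. Garivier and Lerasle (2011) prove Kullback–Leibler oracle inequalities for penalized likelihood, over trees whose words are sufficiently frequent. Belloni and Oliveira (2017) prove oracle inequalities for a pruning rule based on confidence radii, and Belloni and Oliveira (2018) calibrate those radii by a bootstrap. The oracle inequalities allow infinite memory, which we do not, but they do not address estimation of the risk of the selected fit. In general, risks after selection cannot be estimated uniformly in the parameter, cf. Leeb and Pötscher (2006). Like Bühlmann's results, ours hold for a fixed chain.

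For Problem 2, the overestimation bound of Garivier and Leonardi (2011, Theorem 2.14) requires no mixing and tends to zero for cut-offs $C\log n$ with $C>2d^2$. Consistency of the related BIC estimator is due to Csiszár and Talata (2006) and Garivier (2006). We identify a constant $C^*\in[1/2,1)$ such that every $C>C^*$ gives consistency of the context algorithm. For non-arithmetic chains no $C<C^*$ does, and the excess risk at $K=C\log n$ is $n^{-\min(1,C/C^*)+o(1)}$.

Section 2 fixes the model and the algorithm. Section 3 describes the risk, and section 4 the bootstrap and the tuning. Section 5 contains examples on sharpness, section 6 concludes, and the proofs are in section 7.

## 2 Variable length Markov chains

Let $\mathcal X\subset\mathbb R$ have $d\ge2$ elements. Words and pasts are written with the most recent letter first. Thus $wu$, for $u\in\mathcal X$, extends $w$ one step into the past. We call $wu$ a child of $w$, and write $v^-$ for the parent of a nonempty word $v$. A word counts as a prefix of itself, and $[w]$ is the set of pasts with prefix $w$.

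The data $X_1,\dots,X_n$ have law $P$. We assume throughout:

**(A)** $P$ is a stationary Markov chain of finite order, and all its transition probabilities are positive.

Let $k$ be the larger of $1$ and the order. Write $P(w)$ for the probability of $w$, and $P(\cdot|w)$ for the law of the next letter given $w$.

**Definition 2.1** *A tree $\tau$ is a finite set of words that contains the empty word and is closed under taking parents. It is complete if each node has $0$ or $d$ children in $\tau$. The context $c_\tau(y)$ of a past $y$ is its longest prefix in $\tau$.*

**Definition 2.2** *The true tree $\tau_0$ is the smallest tree containing every $v$ with $P(\cdot|v)\ne P(\cdot|v^-)$.*

With $c_0=c_{\tau_0}$ we have $P(\cdot|y)=P(\cdot|c_0(y))$. The tree $\tau_0$ can be incomplete only through an exact equality $P(\cdot|wu)=P(\cdot|w)$ at a node $w$ that is not a leaf. Put

$$\delta_v=P(v)\,\mathrm{KL}\big(P(\cdot|v)\,\|\,P(\cdot|v^-)\big),$$

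and let $\delta_*>0$ be the minimum of $\delta_v$ over the nonempty leaves of $\tau_0$, with $\delta_*=\infty$ if there are none. We fix any $\kappa\in(0,\delta_*)$.

### 2.1 The context algorithm

Let $N(x,w)$ count the times $t$, $|w|<t\le n$, with $X_t=x$ and $X_{t-1}\cdots X_{t-|w|}=w$. Set

$$N(w)=\sum_xN(x,w),\qquad \hat p_w=\frac{N(\cdot,w)}{N(w)},\qquad \Delta_v=N(v)\,\mathrm{KL}(\hat p_v\|\hat p_{v^-}).$$

An occurrence at the very end of the sample is not counted, so that $\hat p_w$ is a probability vector. A nonempty word $v$ is *significant* at cut-off $K\ge0$ if $N(v)\ge2$ and $\Delta_v\ge K$.

**Step 1** Form the tree of all words with $N(w)\ge2$.

**Step 2** Remove nonempty leaves that are not significant until none remains. The result $\hat\tau_K$ is the smallest tree containing all significant words. Denote its context function by $\hat c_K$.

**Step 3** Estimate $P(\cdot|y)$ by $\tilde p_{\hat c_K(y)}$, where

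$$\tilde p_w(x)=\frac{N(x,w)+\beta}{N(w)+d\beta}.$$

The constant $\beta$ is specified below. If $N(w)=0$, we let $\tilde p_w$ be uniform.

## 3 Risk functions and cut-offs

### 3.1 The overall risk

Let $\mu(p)$ be the mean of a law $p$ on $\mathcal X$, and $\mathrm{AM}(p)$ its mode, with a fixed rule for ties. The excess losses for predicting with $p'$ when $p$ is true are

$$\ell(p,p')=\begin{cases}(\mu(p)-\mu(p'))^2&\text{(quadratic)},\\ \mathrm{KL}(p\|p')&\text{(logarithmic)},\\ \max_xp(x)-p(\mathrm{AM}(p'))&\text{(zero-one)}.\end{cases}$$

For the quadratic and zero-one losses we take $\beta=0$. For the logarithmic loss we fix any $\beta>0$, since zero counts would otherwise make the risk infinite. Define

$$F_K=\int\ell\big(P(\cdot|y),\tilde p_{\hat c_K(y)}\big)\,dP(y),\qquad r_n(K)=\mathbb E F_K.\tag{3.1}$$

For the quadratic and zero-one losses, the overall risk in Bühlmann (2000, (4.7)) is $S+r_n(K)$, where $S$ is the prediction error when $P$ is known. For the logarithmic loss, $r_n(K)$ is the expected Kullback–Leibler rate, which we use in place of the $n$-dimensional divergence.

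### 3.2 The critical cut-off

The statistic $\Delta_{wu}$ is a function of a $2\times d$ table $\mathbf N_{wu}$. Its row $1$ is $N(\cdot,wu)$ and its row $0$ is $N(\cdot,w)-N(\cdot,wu)$. For a nonnegative real table $\nu$ with total $|\nu|$, and a positive table $\sigma$, put

$$\Delta(\nu)=\sum_x\nu_{1x}\log\frac{\nu_{1x}|\nu|}{\nu_{1\cdot}\nu_{\cdot x}},\qquad I(\nu|\sigma)=\sum_{b,x}\Big(\nu_{bx}\log\frac{\nu_{bx}}{\sigma_{bx}}-\nu_{bx}+\sigma_{bx}\Big).$$

Then $\Delta_v=\Delta(\mathbf N_v)$, and $I$ is the rate function of independent Poisson counts.

Let $\pi_{wu}$ be the table with rows $qP(\cdot|w)$ and $(1-q)P(\cdot|w)$, in this order, where $q=P(wu)/P(w)$. For $|w|\ge k$ it depends only on $u$ and on the first and last $k$ letters of $w$. These tables form a finite set $\Pi$. Let $q_*\le1/2$ be the smallest of their values of $q$, and set

$$C^*=\max_{\pi\in\Pi}\ \sup_{|\nu|=1,\ \nu\ne\pi}\frac{\Delta(\nu)}{I(\nu|\pi)}.\tag{3.2}$$

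View $P$ as a first order chain on $\mathcal X^k$. Let $\Gamma$ be the closed subgroup of $\mathbb R$ generated by the log-probabilities of its closed paths. We call $P$ *non-arithmetic* if $\Gamma=\mathbb R$. The following function covers both cases:

$$J_n(K)=\inf\big\{I(\nu\,|\,ne^gP(w)\pi_{wu}):\ \Delta(\nu)\ge K,\ g\in\Gamma,\ |w|\ge k,\ u\in\mathcal X\big\}.$$

Lemma 7.4 shows that

$$1-q_*\le C^*<1,\qquad \frac K{C^*}\le J_n(K)\le\frac K{1-q_*}\le 2K,\tag{3.3}$$

and that $J_n(K)=K/C^*$ for non-arithmetic $P$.

**Theorem 3.1** *Assume (A). For the quadratic or logarithmic loss, uniformly in $0\le K\le\kappa n$,*

$$r_n(K)=n^{o(1)}\big(n^{-1}+e^{-J_n(K)}\big).$$

**Theorem 3.2** *Assume (A), and let $0\le K_n\le\kappa n$.*

*(i) If $\liminf J_n(K_n)/\log n>1$, then $\mathbb P[\hat\tau_{K_n}=\tau_0]\to1$.*

*(ii) If $\limsup J_n(K_n)/\log n<1$, then $\mathbb P[\hat\tau_{K_n}=\tau_0]\to0$.*

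**Remark 3.1.** By (3.3), the cut-off $\log n$ is consistent for every chain satisfying (A), whatever the size of the alphabet. For non-arithmetic chains the critical cut-off is $(C^*+o(1))\log n$.

## 4 The bootstrap for the overall risk

The following scheme is that of Bühlmann (2000, section 4.1).

**Step 1** Run the context algorithm with an initial cut-off $K_0=K_{0,n}$. Let $P^*$ be a stationary chain with the fitted transition probabilities.

**Step 2** Compute (3.1) with $P^*$ in place of $P$, running the whole algorithm on a sample of size $n$ from $P^*$. Call the result $r_n^*(K)$.

The bootstrap prediction error is $S^*+r_n^*(K)$, where $S^*$ does not depend on $K$. Our main result is the following.

**Theorem 4.1** *Assume (A), and let $K_0$ satisfy the conditions of Theorem 3.2(i), for example $K_0=\log n$. Consider the quadratic or logarithmic loss, and let $\varepsilon>0$. If $\tau_0$ is complete, then with probability tending to one,*

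$$|r_n^*(K)-r_n(K)|\le n^{-1/2+\varepsilon}\,r_n(K)\qquad\text{for all }0\le K\le\kappa n.$$

*If $\tau_0$ is not complete, the same holds with $n^{-1+\varepsilon}$ added on the right.*

For the zero-one loss we need, as in the case of a fixed tree:

**(B)** $P(\cdot|y)$ has a unique mode for every past $y$.

**Theorem 4.2** *Assume (A) and (B), and take $K_0$ as in Theorem 4.1. For the zero-one loss and any $\varepsilon,a>0$, with probability tending to one,*

$$|r_n^*(K)-r_n(K)|\le n^{-1/2+\varepsilon}\,r_n(K)+n^{-a}\qquad\text{for all }0\le K\le\kappa n.$$

**Remark 4.1.** These theorems do not reduce to the case of a fixed tree. For non-arithmetic $P$ and $K=C\log n$ with $0<C<C^*$, the selected tree has $n^{1-C/C^*+o(1)}$ spurious nodes in expectation, by Lemmas 7.6 and 7.7.

### 4.1 Tuning the context algorithm

Let $\hat K$ minimize $r_n^*$ over all of $[0,\infty)$. A minimizer exists because $r_n^*$ takes finitely many values. For the quadratic loss only, we assume that pruning the true tree causes a bias:

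**(C)** $\mu(P(\cdot|v))\ne\mu(P(\cdot|v^-))$ for every nonempty leaf $v$ of $\tau_0$.

This is automatic for $d=2$. For a leaf $s$ of $\tau_0$, let $\omega_s$ be the variance of $P(\cdot|s)$ under the quadratic loss, and $(d-1)/2$ under the logarithmic loss. Put $\omega=\sum_s\omega_s$.

**Theorem 4.3** *In the setting of Theorem 4.1, let $\tau_0$ be complete, and assume (C) if the loss is quadratic. Then, for every $\varepsilon>0$,*

$$\frac{r_n(\hat K)}{\inf_{K\ge0}r_n(K)}=1+O_P(n^{-1/2+\varepsilon}),\qquad n\inf_{K\ge0}r_n(K)\to\omega,\qquad \mathbb P[\hat\tau_{\hat K}=\tau_0]\to1.$$

The first assertion evaluates the deterministic function $r_n$ at $\hat K$, as Bühlmann's simulation study does. The last concerns tuning and fitting on the same data.

## 5 Examples

**Example 5.1 (the constant).** A chi-square approximation to $\Delta_v$ would suggest the critical constant $1-q_*$. This is wrong in general. For a fair coin, the table with diagonal entries $0.4$ in row $1$ and $0.6$ in row $0$ gives

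$$\frac{\Delta(\nu)}{I(\nu|\pi)}=\frac{0.4\log2.5}{0.4\log1.6+0.6\log2.4}>0.51>1-q_*.$$

By continuity, $C^*>1-q_*$ also for nearby non-arithmetic coins.

**Example 5.2 (the rate).** Take independent Bernoulli variables with parameter $p\ne1/2$, the quadratic loss, and $K=n$. No word is significant, since $\Delta_v\le n\log2$. So $r_n(K)=p(1-p)/n$. With probability tending to one, $r_n^*(K)=\hat p(1-\hat p)/n$, where $\hat p$ is the sample mean. The relative error has exact order $n^{-1/2}$.

**Example 5.3 (the range).** Take a binary first order chain with unequal rows, and the quadratic loss. Suppose that $\delta_*$ is attained at only one leaf $v$, and that $\delta_v$ has nonzero gradient as a function of the transition matrix. By analyticity this holds for almost every such chain.

Let $K=n\delta_*$, and let $\hat\theta$ be the empirical transition matrix. Then $\Delta_v=n\delta_v(\hat\theta)+O_P(1)$, and $\sqrt n(\delta_v(\hat\theta)-\delta_*)$ has a normal limit with some variance $\varsigma^2>0$. So $v$ is pruned with probability tending to $1/2$. The central limit theorem also holds along convergent sequences of transition matrices. Hence the bootstrap probability of pruning $v$ is

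$$\Phi\big(\sqrt n(\delta_*-\delta_v(\hat\theta))/\varsigma\big)+o_P(1),$$

where $\Phi$ is the standard normal distribution function. The loss tends to a positive constant if $v$ is pruned, and to zero otherwise. Thus $r_n^*(K)/r_n(K)$ converges in law to the uniform distribution on $[0,2]$, and Theorem 4.1 fails for $\kappa=\delta_*$.

## 6 Conclusions

The model-based bootstrap remains valid when the randomness of the pruned tree is taken into account, up to the point where true leaves begin to be pruned. For complete trees its accuracy is relative to the excess risk, which justifies its use for tuning. The initial cut-off $\log n$ always suffices.

Several questions remain. We have not shown that a consistent initial tree is necessary for the bootstrap. For incomplete trees, Theorem 4.1 gives no relative accuracy at the scale $1/n$. Chains of infinite order are not covered.

## 7 Proofs

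The bootstrap evaluates the risk at an estimated parameter, so its validity depends on the local stability of the risk, cf. Beran (1997). We bound the derivative of the risk by a weighted count of spurious words, and then show that this count has the same order as the risk.

Several ingredients are classical. Lemma 7.1 is a Markov version of Russo's formula and the Efron–Stein inequality. For Poisson approximation of word counts see Reinert et al. (2000), and for renewal theory on trees of words see Janson (2012). Martingale bounds of the kind (7.6) are used by Garivier and Leonardi (2011).

**Notation.** Put $L=\log n$ and $T=\lceil L^2\rceil$, and fix $M\ge10$. For probability vectors $\theta=(\theta_s)$ indexed by the range of $c_0$, let $P_\theta$ be the stationary chain with $P_\theta(\cdot|y)=\theta_{c_0(y)}$. Let $r_{n,\theta}$ be its risk. Write $P=P_{\theta^0}$ and

$$\Theta_n=\{\theta:|\theta-\theta^0|\le L^{1/4}n^{-1/2}\}.$$

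For large $n$, all transition probabilities on $\Theta_n$ lie in a fixed interval $[p_*,\rho]\subset(0,1)$. We differentiate in $h$ along segments $\theta=\theta^0+h\xi$ in $\Theta_n$, where $|\xi|=1$.

Let $D=\lceil(M+2)L/\log(1/\rho)\rceil$. By successive conditioning,

$$\mathbb P_\theta[\text{some word of length }D\text{ occurs twice}]\le n^2\rho^D\le n^{-M}.\tag{7.1}$$

Unless stated otherwise, words have length at most $D$, so there are polynomially many. The product formula for $P_\theta(w)$ gives $|\frac d{dh}\log P_\theta(w)|\le CL$. In particular $P_\theta(w)/P(w)\to1$ uniformly. Put $\lambda_w=nP(w)$.

Let $\bar\tau$ be obtained from $\tau_0$ by adding all children of nodes that are not leaves. A word is *settled* if it has a leaf of $\bar\tau$ as a prefix, and *deep* if its parent is settled. The deep words are those outside $\bar\tau$. For settled $w$, the law $P_\theta(\cdot|y)$ has a constant value $\theta_w$ on $[w]$.

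We write $a\lesssim b$ if $a\le L^Cb$ for some constant $C$ and all large $n$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(n^{-a})$ for every $a$. An event is *overwhelming* if its complement has negligible probability. Such bounds are uniform in $\theta\in\Theta_n$, in $K$, and in the words and times involved.

### 7.1 Perturbing one letter

Generate $X\sim P_\theta$ recursively from independent uniform variables $(U_t)_{t\in\mathbb Z}$, by a rule that outputs one fixed letter whenever $U_t\le p_*$. A run of $k$ such times resets the chain, so $X_t$ is a function of $(U_s)_{s\le t}$. With overwhelming probability, every interval of length $T$ in $[-4T,n+4T]$ contains a reset.

Let $X^{t,x}$ be obtained by setting the letter at time $t$ to $x$ and continuing with the same variables $U_s$. On the reset event it differs from $X$ only in $[t,t+T]$. For a function $f$ of the sample, put

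$$\nabla_{tx}f=f(X^{t,x})-f(X),\qquad \mathcal Af=\sum_{t,x}\xi_{c_0(X_{t-1}X_{t-2}\cdots)}(x)\,\nabla_{tx}f.$$

Sums over $(t,x)$ run over $-T<t\le n$ and $x\in\mathcal X$.

**Lemma 7.1** *Let $f,g$ be functions of the sample, bounded by a fixed power of $n$.*

*(i) The law of $X^{t,x}$ is at most $p_*^{-1}P_\theta$. For $\varphi\ge0$,*
$$\sum_x\mathbb E_\theta\varphi(X^{t,x},X)\le p_*^{-1}\sum_x\mathbb E_\theta\varphi(X,X^{t,x}).$$

*(ii) If $f$ also depends smoothly on $h$, then $\frac d{dh}\mathbb E_\theta f=\mathbb E_\theta[\partial_hf+\mathcal Af]+\mathrm{negl}$.*

*(iii) $\mathrm{Var}_\theta f\le C\sum_{t,x}\mathbb E_\theta(\nabla_{tx}f)^2+\mathrm{negl}$. If $|\nabla_{tx}f|\le a$ with overwhelming probability, then*
$$|\mathrm{Cov}_\theta(f,g)|\le Ca\sum_{t,x}\mathbb E_\theta|\nabla_{tx}g|+\mathrm{negl}.$$

*Proof.* The paths $X^{t,x}$ do not depend on $U_t$. Given the other $U_s$, the event $X_t=x$ has probability at least $p_*$, and on it $X=X^{t,x}$. This gives the domination, and also

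$$\mathbb E_\theta\varphi(X^{t,x},X)\le\sum_{x'}\mathbb E_\theta\varphi(X^{t,x},X^{t,x'})\le p_*^{-1}\sum_{x'}\mathbb E_\theta\big[1_{[X_t=x]}\varphi(X,X^{t,x'})\big].$$

Summing over $x$ proves (i).

Next, $\mathbb E_\theta[f(X^{t,x})|X_{<t}]=\mathbb E_\theta[f|X_{<t},X_t=x]$. Start the chain from a fixed state at a remote time, and differentiate the product of its transition probabilities. Since each row of $\xi$ sums to zero, time $t$ contributes the expectation of the terms of $\mathcal Af$ with that $t$. By the resets, this contribution is at most $C\|f\|_\infty e^{-c|t|}$ for $t<0$, uniformly in $h$ and the starting time. Letting the starting time tend to $-\infty$ proves (ii).

The martingale difference $\mathbb E_\theta[f|X_{\le t}]-\mathbb E_\theta[f|X_{<t}]$ has absolute value at most $\sum_x\mathbb E_\theta[|\nabla_{tx}f|\,|X_{<t}]$. Times $t\le-T$ contribute negligibly. Orthogonality of martingale differences gives (iii). □

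Let $Q(w)$ be the number of pairs $(t,x)$ such that $\nabla_{tx}N(\cdot,w')\ne0$ for some word $w'$ with prefix $w$.

**Lemma 7.2** *With overwhelming probability, for all $w$, we have $Q(w)\lesssim1+\lambda_w$ and*

$$|N(\cdot,w)-\mathbb E_\theta N(\cdot,w)|+\Big|\mathcal AN(\cdot,w)-\frac d{dh}\mathbb E_\theta N(\cdot,w)\Big|\lesssim1+\sqrt{\lambda_w}.$$

*Proof.* Each of $N(x',w)$, $\mathcal AN(x',w)$ and $Q(w)$ is a sum over $t$. On the reset event, the term for $t$ equals a function of $U_{t-3T},\dots,U_{t+3T}$ bounded by $CT$. It vanishes unless $w$ occurs within distance $2T$ of $t$, in $X$ or in some $X^{t,x}$. By Lemma 7.1(i) this has probability $\lesssim P(w)$. Negligible errors are absorbed because $P(w)\ge n^{-C}$.

Split the sum into residue classes modulo $7T$, within which the local functions are independent. By Bernstein's inequality, a deviation from the mean larger than $L^C(1+\sqrt{\lambda_w})$ has probability at most $e^{-L^2}$ if $C$ is large. Finish with a union bound over $w$, using Lemma 7.1(ii) for the mean of $\mathcal AN$. □

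Fix $A\ge4$ so large that the last bound in Lemma 7.2 is at most $\lambda_w^{2/3}$ whenever $\lambda_w>L^A$. Call such words *frequent*, and the others *rare*. Rare words have length at least $cL$. For settled $w$, put $f_w=\ell(\theta_w,\tilde p_w)$.

**Lemma 7.3** *For the quadratic or logarithmic loss, with overwhelming probability, all settled $w$ satisfy*

$$f_w+|\partial_hf_w+\mathcal Af_w|\lesssim(1+\lambda_w)^{-1}.$$

*Frequent settled words also satisfy $|\nabla_{tx}f_w|\lesssim\lambda_w^{-3/2}$.*

*Proof.* Always $f_w+|\partial_hf_w|\le CL$. For rare $w$, the claim then follows from $Q(w)\lesssim1$.

For frequent $w$, write $\lambda=\lambda_w$, $m_w=(n-|w|)P_\theta(w)$, $Z=N(\cdot,w)-m_w\theta_w$ and $Z_+=\sum_xZ_x$. Then

$$\tilde p_w-\theta_w=e(h,Z):=\frac{Z-Z_+\theta_w+\beta(\mathbf 1-d\theta_w)}{m_w+Z_++d\beta}.$$

Consider $Z$ in the range given by Lemma 7.2, enlarged by $O(T)$. There $|e|+|\partial_he|\lesssim\lambda^{-1/2}$, and the first and second $Z$-derivatives of $e$ are $\lesssim\lambda^{-1}$ and $\lesssim\lambda^{-2}$. The function $\ell(p,p+e)$ is smooth and vanishes to second order at $e=0$. Hence $\Psi(h,Z)=\ell(\theta_w,\theta_w+e(h,Z))$ satisfies

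$$|\Psi|+|\partial_h\Psi|\lesssim\lambda^{-1},\qquad|\Psi'|\lesssim\lambda^{-3/2},\qquad|\Psi''|\lesssim\lambda^{-2},$$

where primes denote $Z$-derivatives. On the reset event $|\nabla_{tx}Z|\le CT$, which gives the last assertion. By Taylor's formula,

$$\partial_hf_w+\mathcal Af_w=\partial_h\Psi+\Psi'\cdot\Big(\mathcal AN(\cdot,w)-\frac d{dh}\mathbb E_\theta N(\cdot,w)\Big)+O\big(Q(w)T^2\sup|\Psi''|\big).$$

Each term is $\lesssim\lambda^{-1}$ by Lemma 7.2. □

### 7.2 Counting spurious words

Let $G(\nu)=\sum_{b,x}\nu_{bx}\log\big(\nu_{bx}|\nu|/(\nu_{b\cdot}\nu_{\cdot x})\big)$ be the log-likelihood ratio for independence. Both $G$ and $\Delta$ are continuous and homogeneous of degree one.

**Lemma 7.4** *Let $\pi$ be a positive table with rows $qp$ and $(1-q)p$, where $p$ is a probability vector. For all $\lambda>0$,*

$$0\le\Delta(\nu)\le G(\nu)\le\min\{I(\nu|\lambda\pi),\ |\nu|\log2\},\tag{7.2}$$

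$$\Delta(\nu)=(1-q+o(1))\,G(\nu)\quad\text{as }\nu/|\nu|\to\pi.\tag{7.3}$$

*Moreover (3.3) holds, and $J_n(K)=K/C^*$ if $\Gamma=\mathbb R$.*

*Proof.* The two rows make the nonnegative contributions $\Delta$ and $G-\Delta$ to $G$. The ratio $G/|\nu|$ is a mutual information with a binary variable, so it is at most $\log 2$. With $\alpha=\nu_{1\cdot}/|\nu|$ and $\bar p(x)=\nu_{\cdot x}/|\nu|$,

$$I(\nu|\lambda\pi)=G(\nu)+|\nu|\,\mathrm{KL}\big((\alpha,1-\alpha)\|(q,1-q)\big)+|\nu|\,\mathrm{KL}(\bar p\|p)+\Big(|\nu|\log\frac{|\nu|}\lambda-|\nu|+\lambda\Big).$$

This proves (7.2). If $e$ is the difference of the normalized rows, they deviate from $\bar p$ by $(1-\alpha)e$ and $-\alpha e$. Near $\pi$, their contributions to $G$ are therefore in the ratio $\alpha(1-\alpha)^2:(1-\alpha)\alpha^2$, up to a factor $1+o(1)$. This is (7.3).

For $|\nu|=1$, the equality $\Delta(\nu)=I(\nu|\pi)$ forces $\alpha=q$, $\bar p=p$ and $G=\Delta$, hence $\nu=\pi$. Near $\pi$ the ratio $\Delta/I$ is at most $1-q+o(1)$. Compactness gives $C^*<1$.

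Next, $I(\nu|\lambda\pi)$ is minimized at $\lambda=|\nu|$. So $J_n(K)\ge K/C^*$, with equality when every $\lambda$ is allowed.

Finally, let $\sum_x\zeta_x=0$. Obtain $\nu$ from $\lambda\pi$ by adding $\sqrt\lambda\,\zeta$ to row $1$ and subtracting it from row $0$. As $\lambda\to\infty$,

$$\Delta(\nu)\to\sum_x\frac{\zeta_x^2}{2qp(x)},\qquad I(\nu|\lambda\pi)\to\sum_x\frac{\zeta_x^2}{2q(1-q)p(x)}.\tag{7.4}$$

Since $\Gamma$ is unbounded, the remaining inequalities in (3.3) follow. □

For $|w|<k$, the ratio $P(wu)/P(w)$ is an average of such ratios for longer words, so it is also at least $q_*$.

Call a word *periodic* if it has a period at most $\sqrt L$, and *aperiodic* otherwise. There are $n^{o(1)}$ periodic words.

**Lemma 7.5** *Let $v=wu$ and $\theta\in\Theta_n$ vary with $n$. Suppose that $w$ is rare and aperiodic, and that $\pi_v=\pi$ is fixed. For every real table $z$,*

$$\log\mathbb E_\theta e^{\langle z,\mathbf N_v\rangle}=\lambda_w\Lambda(z)+o(1+\lambda_w),\qquad\Lambda(z)=\sum_{b,x}\pi_{bx}(e^{z_{bx}}-1).$$

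*Proof.* Condition on the past up to an occurrence of $w$. Another occurrence $i$ steps later is impossible for $i\le\sqrt L$. It has probability at most $\rho^{\sqrt L}$ for $\sqrt L<i\le D$, and at most $CP(w)$ for $i>D$. So an interval $B$ of length at most $\sqrt n$ contains $j$ or more occurrences with probability at most

$$2|B|P(w)\alpha_n^{j-1},\qquad\alpha_n=D\rho^{\sqrt L}+C\sqrt nP(w)\to0.$$

For $B\subset(D,n]$, the contribution $\mathbf N_B$ of $B$ to the table has mean $|B|P(w)(\pi+o(1))$. Therefore

$$\mathbb E_\theta e^{\langle z,\mathbf N_B\rangle}=1+|B|P(w)(\Lambda(z)+o(1)).$$

For an interval at the start of the sample, the left side is $1+O(|B|P(w))$.

Cut $\{1,\dots,n\}$ into alternating intervals of lengths $2T$ and $\lfloor\sqrt n\rfloor$, starting with a short one. Intervals of the same kind involve stretches of $X$ at distance at least $T$. By (A), conditioning on the past changes the probability of any event $T$ steps ahead by a factor $1+O(e^{-cT})$. So, within each kind, the moment generating functions multiply up to a factor $1+o(1)$.

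For every $z$, the resulting logarithms are $\lambda_w\Lambda(z)+o(1+\lambda_w)$ for the long intervals and $o(1+\lambda_w)$ for the short ones. Apply Hölder's inequality to the total written as the long part plus the short part, and to the long part written as the total minus the short part. Letting the exponent of the main term tend to one proves the lemma. □

We use the Gärtner–Ellis theorem in the following form (Dembo and Zeitouni, 1998, Theorem 2.3.6). If $L^{-1}\log\mathbb Ee^{\langle z,\mathbf N\rangle}$ converges everywhere to a finite differentiable function, then $\mathbf N/L$ satisfies the large deviation principle with speed $L$, and the Legendre transform of the limit is a good rate function.

Suppose that $\lambda_w/L\to m$ in Lemma 7.5, and let $\eta>0$. This theorem and Chernoff's bound give:

(a) If $m=0$, then $\mathbb P_\theta[N(w)\ge\eta L]$ is negligible.

(b) If $0<m<\infty$, then $\mathbf N_v/L$ satisfies the large deviation principle with speed $L$ and rate $I(\cdot|m\pi)$.

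(c) If $m=\infty$, then $\mathbb P_\theta[|\mathbf N_v/\lambda_w-\pi|>\eta]$ is negligible.

By Lemma 7.2, conclusion (c) also holds for every frequent settled $w$.

Let $s_v$ be the indicator that $v$ is significant, and put

$$V=\sum_{v\text{ deep}}s_v,\qquad W=\sum_{v\text{ deep}}(1+\lambda_{v^-})s_v.$$

**Lemma 7.6** *We have*

$$\sum_{t,x}\sum_{v\text{ deep}}\mathbb E_\theta|\nabla_{tx}s_v|\lesssim\mathbb E_\theta W+\mathrm{negl},\tag{7.5}$$

$$\mathbb P_\theta[G(\mathbf N_v)\ge a]\lesssim e^{-a}+\mathrm{negl}\qquad(v\text{ deep},\ a\ge0),\tag{7.6}$$

$$\mathbb E_\theta W\le n^{o(1)}\big(e^{-K}+ne^{-J_n(K)}\big)\qquad(0\le K\le2L).\tag{7.7}$$

*Since $W$ decreases in $K$, it follows that $\mathbb E_\theta W\le n^{o(1)}(1+ne^{-J_n(K)})$ uniformly in $K\ge0$.*

*Proof.* The number of triples $(t,x,v)$ with $s_v(X)=1$ and $s_v(X^{t,x})=0$ is at most $\sum_vs_vQ(v^-)$. This is $\lesssim W$ with overwhelming probability. Lemma 7.1(i) bounds the expected number of changes in the other direction by a constant multiple of the same expectation. This proves (7.5).

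For (7.6), let $w=v^-$. For fixed probability vectors $\phi_0,\phi_1$, the variable

$$\prod_{b,x}\big(\phi_b(x)/\theta_w(x)\big)^{(\mathbf N_v)_{bx}}$$

is the terminal value of a nonnegative martingale with mean one. When the $\phi_b$ equal the normalized rows of $\mathbf N_v$, its logarithm is at least $G(\mathbf N_v)$.

For rare $w$, the table takes $\lesssim1$ values on the event of Lemma 7.2. For frequent $w$, the normalized rows are within $\lesssim\lambda_w^{-1/2}$ of $\theta_w$ on that event. A net of mesh $\lambda_w^{-1/2}$ for this region has $\lesssim1$ points, and rounding to the net lowers the logarithm by $O(1)$. In both cases, Markov's inequality and a union bound give (7.6).

It suffices to prove (7.7) along subsequences with $K/L\to\gamma$ and $J_n(K)/L\to j$. If $\gamma=0$, use $J_n(K)\le2K$ and the deterministic bound $W\le CnD$.

Let $\gamma>0$. Words with a rare periodic parent contribute at most $n^{o(1)}e^{-K}$, by (7.6). We claim that every other deep word is significant with probability at most $n^{-j+o(1)}$, and with negligible probability if $\lambda_{v^-}\le1$. Since the sum of $\lambda_{v^-}$ over all $v$ is at most $dnD$, this gives (7.7).

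To prove the claim, take any sequence of such words $v=wu$ and parameters $\theta$. Pass to a subsequence on which $\pi_v=\pi$ is fixed and $\lambda_w/L\to m\in[0,\infty]$.

If $m=0$, significance requires $N(w)\ge K/\log2$, and (a) applies.

If $m=\infty$, then (c), (7.3) and (7.6) bound the probability by $n^{-\gamma/(1-q_*)+o(1)}$. By (3.3), $j\le\gamma/(1-q_*)$.

If $0<m<\infty$, then (b) gives the bound $n^{-j'+o(1)}$, where $j'=\inf\{I(\nu|m\pi):\Delta(\nu)\ge\gamma\}$. For such a $\nu$ and any $\eta>0$, the table $(1+\eta)L\nu$ is eventually admissible in the definition of $J_n(K)$, with this $w$ and $g=0$. Letting $\eta\to0$ gives $j\le j'$. □

**Lemma 7.7** *Let $\theta=\theta^0$, and take the quadratic or logarithmic loss. Suppose that $K/L\to\gamma<\infty$ and $J_n(K)/L\to j$ along a subsequence. For each $\varepsilon>0$ there is a further subsequence on which $r_n(K)\ge n^{-j-\varepsilon}$ and, if $\gamma>0$, also $\mathbb EV\ge n^{1-j-\varepsilon}$.*

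*Proof.* Below, $\eta>0$ is arbitrarily small.

*Step 1: a supply of words.* Call $(\pi,m)$, with $0<m<\infty$, *available* along a subsequence if $\pi=\pi_{w_0u}$ and $ne^{g_n}P(w_0)/L\to m$, for a fixed word $w_0u$ with $|w_0|\ge k$ and some $g_n\in\Gamma$. Since $\Gamma\ne\{0\}$, each $\pi\in\Pi$ has arbitrarily large and arbitrarily small available values of $m$, along suitable subsequences.

Fix an available pair. Extend $w_0$ into the past by a closed path at its oldest state in $\mathcal X^k$. The resulting word $w$ has $\pi_{wu}=\pi$, and $P(w)/P(w_0)$ is the probability of the path. Closed paths are concatenations of first-return loops. Under the chain, the negative log-probabilities of successive loops are independent, identically distributed and positive, with finite mean. Their support generates $\Gamma$.

By Blackwell's theorem, in its arithmetic and non-arithmetic forms (Feller, 1971, Ch. XI.1), the renewal measure of $[x-\eta',x+\eta']$ is bounded away from zero for large $x\in\Gamma$, for any $\eta'>0$. Take $x=-g_n$. Each path contributing to this measure has probability $O(L/n)$. So there are at least $cn/L$ such words with $\lambda_w/L$ within a factor $e^{2\eta'}$ of $m$. They have length less than $D$. Discard the $n^{o(1)}$ periodic ones.

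Now let $\nu$ be a table with a neighbourhood $\mathcal U$, and choose $\eta'$ small. By (b), we obtain $n^{1-o(1)}$ deep words $v=wu$, with $w$ aperiodic and $P(v)\ge1/n$, such that

$$\mathbb P[\mathbf N_v/L\in\mathcal U]\ge n^{-I(\nu|m\pi)-\eta}.\tag{7.8}$$

Uniformity over these words follows by applying (b) along subsequences of the least favourable ones.

*Step 2: the choice of a table.* Let $p$ denote the column marginal of $\pi$. For $\gamma>0$, we find an available pair and a table with

$$\Delta(\nu)>\gamma,\qquad I(\nu|m\pi)<j+\eta.\tag{7.9}$$

Two words with the same first $k$ and last $k$ letters have a probability ratio in $e^\Gamma$, as one sees by closing both with the same path. So we may take tables $\nu_n$ and intensities $\lambda_n\pi$ that attain $J_n(K)$ within $1$, with $w_0u$ fixed and $\lambda_n/L\to m\in[0,\infty]$.

If $m<\infty$, the tables $\nu_n/L$ are bounded. Any limit point $\nu$ has $\Delta(\nu)\ge\gamma$, which forces $m>0$ and $I(\nu|m\pi)=j$. Scaling $\nu$ up slightly gives (7.9).

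If $m=\infty$, then $\nu_n/\lambda_n\to\pi$, so $\gamma\le(1-q)j$ by (7.2) and (7.3). Then (7.4), with a large finite available value of $m$, gives (7.9).

After a small perturbation, $\nu$ is positive and its normalized row $1$ has a mean different from $\mu(p)$. Together, (7.8) and (7.9) prove the assertion on $\mathbb EV$.

For $\gamma=0$ we have $j=0$. Let $x_0$ be the largest letter for the quadratic loss, and a least likely letter under $p$ for the logarithmic loss. Fix a positive table $\nu_0$ with $\Delta(\nu_0)>0$ whose row $1$ is almost concentrated on $x_0$. Take $\nu=m\nu_0$ with $m$ small and available. Then (7.9) again holds.

*Step 3: the loss on $[v]$.* Let $\mathcal U$ be small and $\mathbf N_v/L\in\mathcal U$, so that $v\in\hat\tau_K$. Starting from $v$, repeatedly replace a node by its children whenever all $d$ of them are in $\hat\tau_K$. This ends with a set $\mathcal B\subset\hat\tau_K$ whose cylinders partition $[v]$. Each $v'\in\mathcal B$ lacks a child in $\hat\tau_K$ and satisfies $|v'|-|v|\le|\mathcal B|$. Hence the part of $F_K$ coming from $[v]$ is at least

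$$n^{-1}q_*^{|\mathcal B|+1}\max_{v'\in\mathcal B}\ell(p,\tilde p_{v'}).\tag{7.10}$$

Each $v'$ is a prefix of a significant word $v''$, and $\Delta_{v''}\le N(v'')\log N(w)$. Thus $N(v')\ge\max\{2,K/\log N(w)\}$. It follows that $|\mathcal B|=O(\log L)$ if $\gamma>0$, and $|\mathcal B|\le CmL$ if $\gamma=0$.

The counts $N(\cdot,v')$ sum to $N(\cdot,v)$, except for occurrences in the first $O(L)$ positions of the sample. By aperiodicity there are $O(\sqrt L)$ of these. So $\hat p_v$ is within $o(1)$ of a convex combination of the $\hat p_{v'}$.

If $\gamma>0$, some $\hat p_{v'}$ has a mean bounded away from $\mu(p)$. The smoothing has no effect in the limit, since $N(v')\to\infty$.

If $\gamma=0$, some $\hat p_{v'}(x_0)$ is close to one. For the quadratic loss, its mean is then bounded away from $\mu(p)$. For the logarithmic loss, $N(v')\ge2$ gives $\tilde p_{v'}(x_0)\ge1/d+c\ge p(x_0)+c$.

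In every case (7.10) is at least $n^{-1-\eta}$, provided that $m$ is small enough when $\gamma=0$. A past lies in at most $D$ of the cylinders $[v]$. Summing over $v$ and using (7.8) gives $r_n(K)\ge n^{-j-3\eta-o(1)}$. □

### 7.3 Proofs of the theorems

By Lemma 7.2 and $\kappa<\delta_*$, with overwhelming probability all nonempty leaves of $\tau_0$ are significant at cut-off $\kappa n$. On this event,

$$\tau_0\subseteq\hat\tau_K\quad\text{for all }K\le\kappa n.\tag{7.11}$$

*Proof of Theorem 3.2.* (i) By (7.11), monotonicity and $J_n(2L)\ge2L$, we may replace $K_n$ by $\min(K_n,2L)$. By (3.3), eventually $K_n\ge L/2$. Then $\mathbb EV\to0$ by (7.7), and (7.1) excludes longer words. The finitely many $v\in\bar\tau\setminus\tau_0$ have $P(\cdot|v)=P(\cdot|v^-)$. For them $\Delta_v=O_P(1)$ by the central limit theorem.

(ii) By monotonicity and (3.3), we may assume $K_n\ge L/4$. Consider a subsequence with $K_n/L\to\gamma\in(0,\infty)$ and $J_n(K_n)/L\to j<1$. On the reset event, one perturbation changes the counts of $\lesssim1$ words, so $|\nabla_{tx}V|\lesssim1$. Lemma 7.1(iii), (7.5) and (7.7) give $\mathrm{Var}\,V\le n^{1-j+o(1)}$. Apply Lemma 7.7 with $\varepsilon<(1-j)/2$. Chebyshev's inequality gives $\mathbb P[V=0]\to0$ along a further subsequence, which suffices. □

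We next decompose the quadratic or logarithmic loss by nodes. For a leaf $s$ of $\bar\tau$, put $H_s=1$ and $g_s=P_\theta(s)f_s$. For deep $v$, let $H_v$ indicate that $v$ is a prefix of a significant word of length at most $D$, and put $g_v=P_\theta(v)(f_v-f_{v^-})$. By telescoping,

$$\bar F=\sum_{v\text{ settled}}H_vg_v$$

is the loss of the fit on the tree $\bar\tau\cup\{v:H_v=1\}$.

Let $K\le\kappa n$. If $\tau_0$ is complete, (7.1) and (7.11) show that $F_K=\bar F$ outside an event of probability $O(n^{-M})$. Otherwise the two fits can also differ on the cylinders of words $v\in\bar\tau\setminus\tau_0$, where one uses $\tilde p_v$ and the other $\tilde p_{v^-}$. By Lemma 7.2, both are within $\lesssim n^{-1/2}$ of $\theta_v$. Since all losses are $O(L)$,

$$|r_{n,\theta}(K)-\mathbb E_\theta\bar F|\lesssim\begin{cases}n^{-M}&\text{if }\tau_0\text{ is complete},\\ n^{-1}&\text{otherwise}.\end{cases}\tag{7.12}$$

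By Lemma 7.3, with overwhelming probability,

$$|g_v|+|\partial_hg_v+\mathcal Ag_v|\lesssim n^{-1}\ \text{ for all settled }v,\qquad\sum_vH_v\le C+DW.\tag{7.13}$$

*Proof of Theorem 3.1.* The upper bound follows from (7.12), (7.13) and Lemma 7.6. For the lower bound, it suffices to consider subsequences with $J_n(K)/L\to j\in[0,\infty]$.

If $j\le1$, then $K/L$ is bounded by (3.3), and Lemma 7.7 applies. If $j>1$, then $\hat\tau_K=\tau_0$ with probability tending to one. At a leaf $s$ of $\tau_0$, the variable $\sqrt n\,(\mu(\tilde p_s)-\mu(P(\cdot|s)))$ has a nondegenerate normal limit. Hence $r_n(K)\ge c/n$, using Pinsker's inequality for the logarithmic loss. □

*Proof of Theorem 4.1.* We have the exact product rule

$$\nabla_{tx}(H_vg_v)=H_v\nabla_{tx}g_v+g_v(X^{t,x})\nabla_{tx}H_v.$$

So Lemma 7.1(ii) gives

$$\Big|\frac d{dh}\mathbb E_\theta\bar F\Big|\le\mathbb E_\theta\sum_vH_v|\partial_hg_v+\mathcal Ag_v|+\mathbb E_\theta\sum_{t,x}\sum_v|g_v(X^{t,x})|\,|\nabla_{tx}H_v|+\mathrm{negl}.$$

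The first term is $\lesssim(1+\mathbb E_\theta W)/n$ by (7.13). By Lemma 7.1(i), also $|g_v(X^{t,x})|\lesssim1/n$ with overwhelming probability. A change in one $s_v$ affects at most $D$ of the indicators $H$, so (7.5) gives

$$\sum_{t,x}\sum_v\mathbb E_\theta|\nabla_{tx}H_v|\lesssim1+\mathbb E_\theta W.\tag{7.14}$$

By Lemma 7.6 and Theorem 3.1, uniformly in $\theta\in\Theta_n$ and $K\le\kappa n$,

$$\Big|\frac d{dh}\mathbb E_\theta\bar F\Big|\le n^{o(1)}\big(n^{-1}+e^{-J_n(K)}\big)\le n^{o(1)}r_n(K).$$

Integrate along the segment from $\theta^0$ to $\theta$, and use (7.12) and $r_n(K)\ge n^{-1-o(1)}$. This gives

$$|r_{n,\theta}(K)-r_n(K)|\le n^{-1/2+o(1)}r_n(K),$$

with $n^{-1+o(1)}$ added if $\tau_0$ is incomplete.

By Theorem 3.2 and the central limit theorem, with probability tending to one the initial tree is $\tau_0$ and $\hat\theta=(\tilde p_s)_s$ lies in $\Theta_n$. On this event $r_n^*=r_{n,\hat\theta}$. □

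*Proof of Theorem 4.2.* Choose $M>a+1$. By (B), (7.11) and Lemma 7.2, with overwhelming probability every frequent context predicts the correct mode. Thus, outside an event of probability $O(n^{-M})$, the loss equals

$$F'=\sum_{w\text{ rare},\ |w|<D}\ \sum_u\varphi_{wu},\qquad\varphi_{wu}=P_\theta(wu)f_wH_w(1-H_{wu})\ge0.$$

Fix a sample. By (B), $f_w$ either vanishes on all of $\Theta_n$, or is bounded away from zero and has a bounded derivative. So $|\partial_h\varphi_{wu}|\lesssim\varphi_{wu}$.

Also $\nabla_{tx}\varphi_{wu}=0$ unless $(t,x)$ is counted in $Q(w^-)$. That condition is symmetric in $X$ and $X^{t,x}$. Bounding the difference by $\varphi_{wu}(X)+\varphi_{wu}(X^{t,x})$ and using Lemmas 7.1(i) and 7.2, we get

$$\mathbb E_\theta|\mathcal A\varphi_{wu}|\le C\,\mathbb E_\theta[\varphi_{wu}Q(w^-)]\lesssim\mathbb E_\theta\varphi_{wu}+\mathrm{negl}.$$

Hence $|\frac d{dh}\mathbb E_\theta F'|\lesssim\mathbb E_\theta F'+\mathrm{negl}$. By Gronwall's inequality,

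$$|r_{n,\theta}(K)-r_n(K)|\lesssim n^{-1/2}r_n(K)+n^{-M}\quad\text{on }\Theta_n.$$

Substitute $\hat\theta$ as before. □

*Proof of Theorem 4.3.* Put $u_\theta(K)=\mathbb P_\theta[\hat\tau_K\ne\tau_0]$ and $u=u_{\theta^0}$.

*Step 1: large cut-offs and the ratio.* By (7.1), (7.6) and (7.11), $u_\theta(\kappa n)=O(n^{-M})$.

Every proper subtree $\tau$ of $\tau_0$ has a positive bias $\int\ell(P(\cdot|y),P(\cdot|c_\tau(y)))\,dP(y)$. To see this, take a leaf $v$ of $\tau_0$ that is missing from $\tau$. Either $c_\tau=v^-$ on $[v]$, or $c_\tau$ is constant on $[v^-]$. In both cases, zero bias would imply $\ell(P(\cdot|v),P(\cdot|v^-))=0$. This contradicts Definition 2.2 or (C).

There are finitely many subtrees. By Lemma 7.2, there is therefore a $b>0$ such that, for $K\ge\kappa n$ and $\theta\in\Theta_n$,

$$b\,u_\theta(K)-O(n^{1-M})\le r_{n,\theta}(K)-r_{n,\theta}(\kappa n)\le CL\,u_\theta(K)+O(n^{1-M}).\tag{7.15}$$

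Work on the event where $r_n^*=r_{n,\hat\theta}$ and $\hat\theta\in\Theta_n$. If $\hat K>\kappa n$, then (7.15) and minimality give $u_{\hat\theta}(\hat K)=O(n^{1-M})$.

For $\theta\in\Theta_n$, the likelihood ratio $dP/dP_\theta$ of the sample has second moment at most $C(1+C|\theta-\theta^0|^2)^n=n^{o(1)}$ under $P_\theta$. By the Cauchy–Schwarz inequality, $u(K)\le n^{o(1)}u_\theta(K)^{1/2}$ for every $K$. So $\check K=\min(\hat K,\kappa n)$ satisfies

$$r_n(\hat K)\le r_n(\check K)+O(n^{-3}),\qquad r_n^*(\check K)\le\inf_Kr_n^*(K)+O(n^{-3}).$$

By (7.15), restricting the infimum of $r_n$ to $[0,\kappa n]$ changes it by $O(n^{-3})$. The first assertion now follows from Theorem 4.1 and $r_n\ge n^{-1-o(1)}$.

*Step 2: the cost of a wrong tree.* We show that $nr_n(\kappa n)\to\omega$ and that, for some $c_1>0$,

$$nr_n(K)\ge\omega+c_1u(K)-o(1)\qquad\text{uniformly in }K\ge0.\tag{7.16}$$

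Take $\theta=\theta^0$, and let $\mathcal L$ be the set of settled words with $\lambda_w\ge\sqrt n$. The vector $N(\cdot,w)-N(w)\theta_w$ is a sum of martingale differences, with covariance $m_w(\mathrm{diag}\,\theta_w-\theta_w\theta_w^\top)$. The expansion in Lemma 7.3 therefore gives $\lambda_w\mathbb Ef_w=\omega_s+o(1)$, uniformly over $w\in\mathcal L$ with the leaf $s$ as a prefix. In particular $nr_n(\kappa n)\to\omega$.

For $K>\kappa n$, (7.16) follows from (7.15). Fix a small $\eta\in(0,1/4)$. If $K\le\kappa n$ and $J_n(K)<(1-\eta)L$, then $nr_n(K)\to\infty$ by Theorem 3.1. In the remaining range $\mathbb EW\le n^{\eta+o(1)}$, so $V\le n^{2\eta}$ with probability tending to one.

Let $Y_w=H_w\sum_uP(wu)(1-H_{wu})$, the measure of the pasts with context $w$. Then $\bar F\ge\sum_{w\in\mathcal L}f_wY_w$. For $w\in\mathcal L$ we have $P(w)\lambda_w^{-3/2}\le n^{-5/4}$. So Lemma 7.1(iii), Lemma 7.3 and (7.14) give

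$$\sum_{w\in\mathcal L}|\mathrm{Cov}(f_w,Y_w)|\lesssim n^{-5/4}(1+\mathbb EW),$$

and this sum is $o(1/n)$. Let $\Xi(v)$ be the sum of $Y_w/P(w)$ over the words $w\in\mathcal L$ with prefix $v$. By (7.12),

$$nr_n(K)\ge(1-o(1))\sum_s\omega_s\,\mathbb E\,\Xi(s)-o(1).\tag{7.17}$$

Suppose that $V\le n^{2\eta}$. We claim that $\Xi(v)\ge1$ for every settled $v$ with $|v|\le k+1$ and $H_v=1$. Walk down from $v$ through nodes with $H=1$, always choosing a child whose subtree has the fewest leaves. The first $c_2L$ nodes belong to $\mathcal L$, where $c_2>0$ depends only on $P$.

If one of these nodes is a leaf, it contributes $1$. Otherwise at most $\log_2V\le3\eta L$ of them have all their children, since each such step at least halves the number of leaves. Each of the others contributes at least $q_*$. This proves the claim if $3\eta<c_2$.

Thus $\Xi(s)\ge1$ for each leaf $s$ of $\tau_0$. If $s$ has a child with $H=1$, then either all its children have $H=1$ and $\Xi(s)\ge2$, or one is missing and $\Xi(s)\ge1+q_*$. Since $u(K)=\mathbb P[V>0]+o(1)$, (7.17) gives (7.16). The second assertion follows.

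*Step 3: the selected tree.* The first two assertions and (7.16) give $u(\hat K)=o_P(1)$. Fix $\eta>0$, and let $\mathcal K=\{K:u(K)\le\eta\}$.

For each $n$, the selection rules $\hat\tau_K$ are nested and finite in number. So there are deterministic $K',K''\in\mathcal K$ with $\hat\tau_{K''}\subseteq\hat\tau_K\subseteq\hat\tau_{K'}$ for all $K\in\mathcal K$. With probability at least $1-2\eta-o(1)$, both extreme trees equal $\tau_0$ and $\hat K\in\mathcal K$. On this event $\hat\tau_{\hat K}=\tau_0$. Since $\eta$ is arbitrary, the last assertion follows. □
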